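# The Power of Foresight in Choosing Where to Add Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

When an expert adds actions to a reinforcement learning system one at a time, most of them improve nothing. We ask how much this depends on who picks the states: an automated selector, which sees only the actions added so far, or someone who already knows what the expert will produce. Suppose there are $S$ states, the horizon is $\tau$, and $N$ actions are supplied, i.i.d. at each state. For all $S\ge2$, all $\tau$ and large $N$, we show that the largest possible expected number of improvements with foresight is

$$\Theta\!\left(S^{2-2^{1-\tau}}\max\{1,\ \tau-\log_2\log_2 S\}\,\log N\right).$$

For every $\tau\ge2$, automated selectors fall short of this by a factor polynomial in $S$. For $\tau\ge S\ln S$ their best possible count has the same order as that of random selection, and foresight gains a factor $\Theta(S)$.

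## 1 Introduction

Consider a tutoring system whose writers keep a queue of new hints for each exercise. Each queue is released in the order it was written, and someone decides which queue to release from next. A hint that looks worthless today may be the best choice tomorrow, once later exercises have been improved. So the order in which the queues are served affects how many hints help when they appear, and how often the optimal policy must be revised.

Mandel et al. (2017) introduced the problem of selecting the state at which an expert adds an action. Their method, Expected Local Improvement (ELI), treats the actions supplied at a state as i.i.d. For each timestep, it estimates the chance of improving a state with $n$ actions as $1/(n+2)$. Summed over a run, this predicts at most $\tau S\ln N$ improvements.

However, the symmetry behind this estimate holds for states chosen in advance. An automated selector reacts to the actions it has seen. An expert who picks the states may also know the actions still to come.

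In this paper, we determine how many improvements such foresight can produce, and show that automated selectors cannot match it. Three cases are shown below, with a factor $\log N$ omitted from every entry.

| Horizon | Chosen in advance | Automated | With foresight |
|---|---|---|---|
| $\tau=2$ | $\Theta(S)$ | $\Theta(S\log S)$ | $\Theta(S^{3/2})$ |
| $\tau=3$ | $\Theta(S)$ | $O(S^{5/3})$ | $\Theta(S^{7/4})$ |
| $\tau\ge S\ln S$ | $\Theta(\tau S)$ | $\Theta(\tau S)$ | $\Theta(\tau S^2)$ |

The bound for foresight is tight at every horizon. We do not determine the automated rate for $3\le\tau<S\ln S$.

## 2 Problem Setup

There are $S\ge2$ states, and episodes last at most $\tau$ steps. An action $a$ has an expected reward $r_a\in[0,1]$ and a vector $P_a$ of next-state probabilities. With the remaining probability the episode ends. Each state $s$ has a *stream* of actions $a_{s,1},a_{s,2},\dots$, drawn i.i.d. from a distribution $p_s$, independently across states.

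Under a count vector $n$, the first $n_s$ actions of stream $s$ are available. The optimal values with $h$ steps left are $V_0^n=0$ and

$$V_h^n(s)=\max_{i\le n_s}\left(r_{a_{s,i}}+P_{a_{s,i}}\cdot V_{h-1}^n\right).\tag{1}$$

We call $h\in\{1,\dots,\tau\}$ a *layer*. An *addition* raises one count by one. It is *useful* if it raises some $V_h(s)$. A *schedule* is a sequence of additions that starts at $\mathbf 1=(1,\dots,1)$ and ends with at most $N$ actions in total. We distinguish three kinds.

- An **oblivious** schedule is independent of the streams.
- An **automated** schedule bases each choice on the actions already available and on independent randomness. It may know the $p_s$. This includes ELI with any underlying learning algorithm.
- A schedule with **foresight** may depend on the entire streams.

Let $U_{\rm obl}$, $U_{\rm auto}$ and $U_{\rm fore}$ be the suprema of the expected number of useful additions, over all $(p_s)$ and all schedules of each kind. We assume $N\ge\max\{S,3\}$ and write $L=\ln N$.

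All constants in our theorems are absolute. Upper bounds hold for every $N$. Lower bounds hold for $N$ large enough in terms of $S$ and $\tau$, in environments that depend on $N$.

## 3 Related work

**Growing Action Sets** Mandel et al. (2017) give a non-starving guarantee for ELI and evaluate it in simulation. Chandak et al. (2020) study learning when new actions arrive outside the agent's control. Neither bounds the number of improvements.

**Records and Backwards Analysis** Among $n$ i.i.d. continuous observations the last is the best with probability $1/n$, independently for different $n$ (Rényi 1962). The same symmetry underlies backwards analysis (Seidel 1993). Schildbach, Fagiano, and Morari (2013, Proposition 3.4) apply it to several samples of fixed sizes. Our oblivious upper bound is this known argument, and Lemma 2 adapts Rényi's to several streams. Knudsen and Thorup (2017) ask how much entropy an insertion order needs for backwards analysis to be valid. Here each stream is fully random, and the difficulty comes from merging them.

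**Adversarial Interleaving** Ben-Eliezer, Onak, and Silwal (2025) handle an adversary who merges streams by a union bound over all count vectors. Combining that idea with tail bounds for stable sample compression (Bousquet et al. 2020) gives an automated bound of order $SL(\tau+SL)$, which is quadratic in $L$. It gives nothing for foresight, since it only controls actions that have not yet been seen. Our automated bound borrows the random deletion argument of Clarkson and Shor (1989) and Bousquet et al. (2020).

**Increasing Subsequences** The longest increasing subsequence of $k$ uniform random points in a rectangle has length of order $\sqrt k$ (Hammersley 1972; Kingman 1973). We extend the first-moment upper bound for that problem, and its greedy lower bound, to many nested layers that share their randomness.

## 4 Counting Useful Actions

We begin with an informal picture. Layer 1 improves about $SL$ times, and each improvement can reorder the actions in layer 2. Fix a state. Plot a point at $(j,\ln i)$ if its $i$-th action beats all earlier ones under the $j$-th ordering. The points have unit density in an $SL\times L$ rectangle. With foresight one can collect an increasing subsequence of them, of length about $\sqrt S L$. Over all states this gives $S^{3/2}L$ improvements, each of which can reorder layer 3. Iterating $R\mapsto S\sqrt{RL}$ gives the exponents $1,\frac32,\frac74,\dots$, until the count nears $S^2L$. Each further layer then adds about $S^2L$.

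Define

$$\Phi=S^{2-2^{1-\tau}}\max\{1,\ \tau-\log_2\log_2S\}.$$

**Theorem 1. (Foresight)** *We have $U_{\rm fore}=\Theta(\Phi L)$. Moreover, for every $(p_s)$, with probability at least $1-1/N$ all schedules make $O(\Phi L)$ useful additions.*

**Theorem 2. (No foresight)**

*(a) $U_{\rm obl}=\Theta(\tau SL)$.*

*(b) $U_{\rm auto}=O\big(SL\,[\tau+\min\{(S\tau)^{2/3},\ S\ln(1+\tau)\}]\big)$. In particular, $U_{\rm auto}=\Theta(\tau SL)$ if $\tau\ge S\ln S$.*

*(c) If $\tau=2$, then $U_{\rm auto}=\Theta(SL\ln S)$.*

Together these give $U_{\rm fore}/U_{\rm auto}=\Omega(S^{1/12})$ for all $\tau\ge2$. This section proves the upper bounds, and Section 5 proves the lower bounds.

### Certifying a sequence of improvements

Give each action an independent uniform tag. The *champion* at $(s,h)$ is the maximizer in (1), with ties broken by tags. An addition is a *record* if it changes a champion. Its *level* is the lowest layer in which it does so. Values below that layer are unchanged, so the added action is the new champion there. Every useful addition is a record.

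For an oblivious schedule, symmetry shows that the $i$-th action at $s$ is a champion on arrival with probability at most $\tau/i$. Summing gives $U_{\rm obl}\le\tau SL$.

For other schedules we discard the additions that play no role, and count what remains.

**Lemma 1. (Stability)** *Delete some available actions, keeping at least one per state and all champions of layers below $h$. Then the values and champions below layer $h$ are unchanged. So are the value and champion at $(s,h)$, for every $s$ whose champion there was kept.*

**Proof.** Induct on the layer. If the previous layer's values are unchanged, every remaining action keeps its score in (1), so a kept champion still wins. ∎

A *chain* is a sequence $\mathbf 1=m^0\le m^1\le\dots\le m^K$ of count vectors with coordinates at most $N$. A *move* is a pair $(j,s)$ with $m^j_s>m^{j-1}_s$. Each move has a *label* $H$, which is a set of layers. The chain is *valid* if, for every move $(j,s)$, the action $a_{s,m^j_s}$ is a champion under $m^j$ in some layer of its label.

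**Lemma 2. (Chains)** *A fixed labelled chain is valid with probability at most $\prod_{\text{moves}}|H|/m^j_s$.*

**Proof.** Let $\mathcal G_j$ reveal, for each $s$, the unordered set of the first $m^j_s$ tagged actions, and all later actions in order. It determines the champions under $m^j$ and whether the requirements of all steps after $j$ hold. Given $\mathcal G_j$, the actions $a_{s,m_s^j}$ are independent and uniform in their sets. So the requirements of step $j$ hold with conditional probability at most the product of $|H|/m_s^j$ over its moves. Apply this for $j=1,\dots,K$ in turn. ∎

We will sum this bound over chains, with an extra weight $\zeta$ per move. A chain is determined by listing, for each state and label, the steps at which such moves occur and the counts they reach. The sum of $\prod 1/i$ over the $k$-element subsets of $\{2,\dots,N\}$ is at most $L^k/k!$. So if label $H$ is allowed at $\rho$ given steps, each state contributes a factor of at most

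$$\sum_k\binom\rho k\frac{x^k}{k!}\le\min\left\{e^{2\sqrt{\rho x}},\ (1+\beta)^\rho e^{x/\beta}\right\},\qquad x=\zeta|H|L,\tag{2}$$

for any $\beta>0$. The first bound uses $\sum_k u^k/(k!)^2\le e^{2\sqrt u}$, and the second uses $x^k/k!\le\beta^ke^{x/\beta}$. The number of ways to choose the allowed steps is

$$\binom K\rho\le\frac{(K\rho)^\rho}{(\rho!)^2}\le e^{2\sqrt{K\rho}}.\tag{3}$$

### Bounding the power of foresight

Let $R_h$ be the maximum, over all schedules, of the number of records of level at most $h$. Put

$$\rho_h=900\,S^{2-2^{1-h}}L.$$

Then $S\sqrt{\rho_{h-1}L}=\rho_h/30$ and $\rho_h/\rho_{h-1}=S^{2^{1-h}}$. Let $h_0$ be the largest $h\le\tau$ with $S^{2^{1-h}}\ge16$, or $0$ if no layer qualifies. For $h\le h_0$ we have

$$\sum_{g\le h}\sqrt{\rho_g}\le\tfrac43\sqrt{\rho_h}.\tag{4}$$

Let $E_h$ be the event that $R_g\le\rho_g$ for all $1\le g\le h$.

**Low layers** Fix $1\le h\le h_0$. Suppose that $E_{h-1}$ holds and some schedule has more than $\rho_h$ records of level at most $h$. Let $n^j$ be the count vector just after the $j$-th of these, with $n^0=\mathbf 1$.

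Let $m^j$ be the least vector that is at least $m^{j-1}$ and makes available both the $j$-th record and all champions under $n^j$ in layers below $h$. Then $m^j\le n^j$, so each record produces a move. The action reached by a move is one of those just listed. Label the move with the lowest layer in which that action is a champion under $n^j$. By Lemma 1 the chain is valid.

A move with label $g<h$ at step $j$ means that a champion of layer $g$ changed between $n^{j-1}$ and $n^j$. So the $j$-th record has level at most $g$, and label $g$ appears at no more than $\rho_g$ steps.

Call a step *minor* if its record has level $h$, and *major* otherwise. A minor step has a single move, with label $h$. By appending empty steps we may assume that there are exactly $K=\lfloor\rho_{h-1}\rfloor$ major steps, where we take $K=0$ if $h=1$.

The key point is that consecutive minor steps commute. By Lemma 1, $V_{h-1}$ is the same at every count vector between the start and end of a run of minor steps. So the validity of a minor move at $s$ depends only on the count at $s$. We may therefore sort each run by state, and the chain stays valid.

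To describe the minor moves of a state in a sorted chain, it suffices to give their counts and say how many fall in each of the $K+1$ runs. With $\zeta=e$ and $x=eL$, their contribution is at most

$$\sum_k\binom{K+k}k\frac{x^k}{k!}=e^x\sum_i\binom Ki\frac{x^i}{i!}\le e^{x+2\sqrt{Kx}}.$$

The equality uses $\binom{K+k}k=\sum_i\binom Ki\binom ki$. Our chain has more than $\rho_h$ moves, so its weight exceeds $e^{\rho_h}$. Markov's inequality with Lemma 2, (2) and (3) gives

$$\ln\Pr(E_{h-1}\setminus E_h)\le-\rho_h+eSL+2S\sqrt{eKL}+\sum_{g<h}\left(2\sqrt{K\rho_g}+2S\sqrt{e\rho_gL}\right).$$

By (4), the positive terms total at most

$$\rho_h\left(\frac e{900}+\frac{2\sqrt e}{30}+\frac16+\frac{8\sqrt e}{90}\right)<\frac{\rho_h}2.$$

Hence $\Pr(E_{h-1}\setminus E_h)\le e^{-\rho_h/2}$.

**High layers** Suppose $\tau>h_0$. Put $u=(\tau-h_0)S^2L$ and $K=\lceil10^5u\rceil$. Suppose that $E_{h_0}$ holds and some schedule has $K$ records.

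Build a chain from the first $K$ records as above, now making available the champions of all layers. Label a move $\{g\}$ if its action is a champion in a layer $g\le h_0$, and $\{h_0+1,\dots,\tau\}$ otherwise. The chain is valid and has at least $K$ moves. Again label $\{g\}$ appears at no more than $\rho_g$ steps. Therefore

$$\ln\Pr(E_{h_0},\,R_\tau\ge K)\le-K+2\sqrt{euK}+\left(2\sqrt K+2S\sqrt{eL}\right)\sum_{g\le h_0}\sqrt{\rho_g}.$$

By (4) the last sum is at most $40\sqrt u$, so the right side is at most $-K/2$.

The failure probabilities total less than $1/N$. If $\tau=h_0$, we have shown $R_\tau\le\rho_\tau\le900\,\Phi L$. If $\tau>h_0$, the definition of $h_0$ gives $S^{2^{1-\tau}}<16$ and $h_0>\log_2\log_2S-2$, so $u\le48\,\Phi L$. Since $R_\tau\le N$ always, both upper bounds of Theorem 1 follow. ∎

### Bounding automated selectors

The case $\tau=1$ follows from Theorem 1, so assume $\tau\ge2$. An addition at $s$ is useful exactly when its action lies in

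$$W_s(n)=\{a:\ r_a+P_a\cdot V^n_{h-1}>V^n_h(s)\text{ for some }h\}.$$

Under an automated schedule this has conditional probability $\theta_s(n)=p_s(W_s(n))$. No action already available at $s$ lies in $W_s(n)$. We use this to show that $\theta_s$ cannot often be large.

For $k\ge1$, consider the visited vectors with $2^k\le n_s<2^{k+1}$, if there are any. One that maximizes $\theta_s$ is the $k$-th *checkpoint* of $s$. Its *block* consists of positions $2^{k-1}+1,\dots,2^k$ of stream $s$.

Partition the states into at most $2S/f$ groups of size at most $f$, where $1\le f\le S$. A group $D$ has at most $K=f\lfloor\log_2N\rfloor$ checkpoints. List them in time order as $n^1,n^2,\dots$, with states $s_j$ and blocks $B_j$. Put $\theta_j=\theta_{s_j}(n^j)$ and $Y_D=\sum_j|B_j|\theta_j$. Then

$$\mathbb E[\text{useful additions}]\le S+2\sum_D\mathbb EY_D.\tag{5}$$

Say that checkpoint $j$ *needs* the champions under $n^j$ in layers below $\tau$, and the champion at $(s_j,\tau)$.

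**Lemma 3. (Deletion)** *Let $E$ be an event on which the checkpoints of $D$ need at most $Q$ distinct actions from the streams of $D$, and at most $Q'$ overall. Let $\mathcal N$ be the expected number of valid chains with $K$ steps, at most $Q'$ moves, and all labels $\{1,\dots,\tau\}$. Then*

$$\mathbb E[Y_D\mathbf 1_E]=O\big(Q+K\ln(f+1)+\ln\mathcal N\big).$$

**Proof.** After the run, hide each action in the streams of $D$ independently with probability $1/2$. Let $\nu_j$ be the number hidden in $B_j$. The visible actions, renumbered, form streams with the original law. They are independent of the hidden positions and hidden actions.

Fix $x>0$, and condition on a run in $E$ with $Y_D\ge2x+Q$. With probability at least $2^{-Q}$ no needed action is hidden. Given this, exchanging hidden and visible among the other actions shows that

$$\sum_j\nu_j\theta_j\ge(Y_D-Q)/2\ge x$$

with probability at least $1/2$. Let $F$ be the event that $E$ holds, no needed action is hidden, and $\sum_j\nu_j\theta_j\ge x$.

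On $F$, let $m^j_s$ be the last visible position in stream $s$ of an action needed by one of the first $j$ checkpoints. Pad with empty steps. By Lemma 1, this is a valid chain for the visible streams, with at most $Q'$ moves. Also by Lemma 1, $W_{s_j}(n^j)$ equals the set $W_{s_j}(m^j)$ computed from the visible streams. The hidden actions of $B_j$ avoid this set.

Now condition instead on the visible streams and the hidden positions. A *guess* consists of a valid chain with at most $Q'$ moves and a list $(s_j)$. There are at most $(f+1)^K$ lists. A list determines the blocks, since the $k$-th occurrence of a state is its $k$-th checkpoint. So each guess determines disjoint blocks, sets to be avoided, and numbers $\nu_j,\theta_j$.

If a guess has $\sum_j\nu_j\theta_j\ge x$, the hidden actions avoid its sets with probability $\prod_j(1-\theta_j)^{\nu_j}\le e^{-x}$. A union bound gives

$$2^{-Q-1}\Pr(E,\ Y_D\ge2x+Q)\le\Pr(F)\le(f+1)^K\mathcal Ne^{-x}.$$

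Integrating this tail bound proves the lemma. ∎

For Theorem 2(b), take $E$ to be the sure event, $Q=f\tau K$ and $Q'=\infty$. By (2) with $\zeta=1$,

$$\ln\mathcal N\le S\big(K\ln(1+\beta)+\tau L/\beta\big).$$

Substituting into (5) yields

$$U_{\rm auto}=O\!\left(SL\left[f\tau+S\ln(1+\beta)+\frac{S\tau}{f\beta}\right]\right).$$

Taking $f=\lceil(S^2/\tau)^{1/3}\rceil$ and $\beta=\sqrt{\tau/f}$ gives the first term of the minimum. Taking $f=1$ and $\beta=\tau$ gives the second. If $\tau\ge S\ln S$, then $S\ln(1+\tau)\le S\ln S+\tau\le2\tau$.

For Theorem 2(c), use a single group, so $f=S$. When $\tau=2$ the checkpoints need at most $S+R_1+K$ actions in total. Our bound on records, applied with horizon 1, gives $R_1=O(SL)$ on an event $E$ of probability at least $1-1/N$. So we may take $Q=Q'=O(SL)$. By (2) with $\zeta=1/S$,

$$\mathcal N\le S^{Q}\exp\!\left(2S\sqrt{2KL/S}\right)=\exp\big(O(SL\ln S)\big).$$

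Since $Y_D\le N$, the complement of $E$ contributes at most 1 to $\mathbb EY_D$. Now (5) gives $U_{\rm auto}=O(SL\ln S)$. ∎

## 5 Constructions

One environment gives all the lower bounds in Theorems 1 and 2. Its states are identical, and its actions have a single parameter. Throughout, $S$ and $\tau$ are fixed and $N\to\infty$.

**The environment** Action $y\in[0,1)$ moves to a uniformly random state, with no reward, with probability $y$. It ends the episode with reward 1 with probability $(1-y^2)/2$, and otherwise ends it with reward 0.

Let $z_h$ be the average of $V_h$ over states, and let $\psi(z)=(1+z^2)/2$. In layer $h$, action $y$ scores

$$\frac{1-y^2}2+yz_{h-1}=\psi(z_{h-1})-\frac{(y-z_{h-1})^2}2.$$

So the best action is the one nearest to $z_{h-1}$. We will give each possible value of $z_{h-1}$ its own supply of nearby actions.

Let $c_0=0$ and $c_h=\psi(c_{h-1})$. This sequence increases strictly and stays below 1. Put $\Delta=\min_{0\le h\le\tau}(c_{h+1}-c_h)$, $I=\lceil\log_2N\rceil$ and $Z_0=\{0\}$.

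Given $Z_{h-1}$, choose $\eta_h>0$ smaller than $\Delta/(10\tau)$ and than half the distance between any two points of $Z_{h-1}$. Each $z\in Z_{h-1}$ gets a *ladder* of layer $h$, whose *rung* $i$ is the action

$$z+\eta_h\sqrt{1-i/I},\qquad 0\le i\le I.$$

Then set

$$Z_h=\left\{\psi(z)-\frac{\eta_h^2k}{2SI}:\ z\in Z_{h-1},\ k=0,\dots,SI\right\}.$$

Since $\psi$ is 1-Lipschitz on $[0,1]$, the ladders of layer $h$ lie in $[0,1)$ and within $\Delta/5$ of $c_{h-1}$. So each $z\in Z_{h-1}$ is nearer to every rung of its own ladder than to any other rung. The total number of ladders is $M\le\tau(SI+1)^\tau=N^{o(1)}$.

At every state, the expert picks a uniform ladder and then a rung, with $\Pr(\text{rung}\ge i)=2^{-i}$ for $0\le i\le I$.

Suppose every state has rung 0 of every ladder. By induction $z_h\in Z_h$, and

$$V_h(s)=\psi(z_{h-1})-\eta_h^2(1-i/I)/2,\tag{6}$$

where $i$ is the highest rung that $s$ has on the ladder of $z_{h-1}$. We call this the *current* ladder of layer $h$. Additions never lower any $z_h$. For $h\ge2$ all champions have $y>0$, so a strict rise in $z_{h-1}$ forces a strict rise in $z_h$.

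**Clocks and windows** Let the actions of each stream arrive at the times of an independent unit-rate Poisson process. The arrivals for different states, ladders and rungs are then independent Poisson processes. Each state has a clock, and advancing it adds the actions that arrive.

We first advance all clocks to $\sqrt N$. Except with probability $N^{-\omega(1)}$, every state then has every rung 0, and fewer than $N$ actions arrive in total by time $2N^{3/4}$. We therefore analyze the process with all rungs 0 supplied in advance and no limit on the number of actions. As long as clocks stay below $2N^{3/4}$, this changes expected counts by $o(1)$.

Suppose we advance the clock of $s$ across a window in which it gains a higher rung on the layer-$h$ ladder that was current at the start. Either $z_{h-1}$ rises during the window, or it stays fixed and (6) rises. In both cases,

$$\text{the window contains a useful addition, and }z_h,\dots,z_\tau\text{ rise strictly.}\tag{7}$$

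For $\sqrt N\le t\le N^{3/4}$, let $i(t)$ be the integer for which $\mu=t/(M2^{i(t)})\in(1/2,1]$. Then $i(t)\le I$, and $i(t)\to\infty$ uniformly in $t$. Call the window $(t,(1+\varepsilon)t]$ *promising* for a state and ladder if it contains their first arrival of rung at least $i(t)$. For $\varepsilon\le1$ this has probability

$$e^{-\mu}(1-e^{-\mu\varepsilon})\ge\mu e^{-\mu}\varepsilon/2\ge\varepsilon/8.\tag{8}$$

**Selecting with foresight** Let $w=\lfloor S/2\rfloor$. Designate $w$ states as *triggers* and $w$ others as *workers*. In each of $\lfloor\frac14\log_2N\rfloor$ rounds, double the clock of each trigger in turn. This uses $J=w\lfloor\frac14\log_2N\rfloor$ fixed windows. After each one that is promising for the layer-1 ladder, call Explore(2).

The procedure has parameters $q_h\le1/8$, chosen below. Explore($\tau+1$) does nothing. For $2\le h\le\tau$, Explore($h$) does the following.

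1. Call Explore($h+1$).
2. For each worker in turn, with clock $t$, test whether $(t,(1+8q_h)t]$ is promising for the current ladder of layer $h$. If so, declare success with probability $q_h$ divided by the left side of (8), where $\varepsilon=8q_h$. On success, advance the clock across the window and call Explore($h+1$) before going to the next worker.

If a clock passes $N^{3/4}$, the run *overflows* and the schedule stops. For the analysis we continue the procedure, deciding all later tests by independent coins of bias $q_h$.

An advance may change lower layers by accident. This does no harm, because a ladder that has been left never becomes current again.

**Lemma 4. (Fresh tests)** *Given the arrivals on the layer-1 ladder, the test results have the same law as if every layer-$h$ test were an independent coin of bias $q_h$.*

**Proof.** Fix a possible complete sequence $\omega$ of results. It determines all clocks at every test. Follow that fixed schedule, and let $F_h$ be the event that the layer-$h$ tests return the results in $\omega$. The run produces $\omega$ exactly when $F_2,\dots,F_\tau$ all hold.

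Condition on the arrivals and coins of layers below $h$. These determine $F_2,\dots,F_{h-1}$ and the ladder examined by each layer-$h$ test. Suppose those events hold. Before overflow, any two layer-$h$ tests of one worker are separated by an advance across a promising window of a lower layer. By (7), they examine different ladders. So the layer-$h$ tests depend on distinct independent processes, and $F_h$ has the probability it would have for independent coins. Multiply over $h$. ∎

Let $G_1=1$ and $G_h=G_{h-1}(1+wq_h)$. By Lemma 4, one call of Explore(2) makes $G_{h-1}$ calls of Explore($h$) on average, and has $G_\tau-1$ successes on average. Choose $\ell_2,\dots,\ell_\tau>0$ with sum at most 1, and set

$$q_h=\frac18\sqrt{\frac{\ell_h}{wG_{h-1}}}.$$

One call of Explore(2) then raises the logarithm of a given worker's clock by at most

$$\sum_h G_{h-1}q_h\cdot8q_h\le\frac1{8w}$$

on average. There are at most $J$ calls. They are i.i.d. and bounded, with a law that does not depend on $N$. Overflow requires a total rise of $L/4$, whereas $J/(8w)<L/8$. By the law of large numbers, overflow has probability $o(1)$.

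By (8), at least $J/8$ trigger windows are promising on average. Before overflow, each of these and each success gives a separate useful addition, by (7). Their total number is always at most $J(w+1)^{\tau-1}$, so overflow costs $o(J)$ in expectation. Hence

$$U_{\rm fore}\ge JG_\tau/8-o(J)=\Omega(wG_\tau L).$$

It remains to choose the $\ell_h$ so that $wG_\tau=\Omega(\Phi)$. The numbers $u_h=G_h/w$ satisfy

$$u_1=1/w,\qquad u_h=u_{h-1}+\sqrt{\ell_hu_{h-1}}/8.$$

Let $h_1=\min\{\tau,\lceil\log_2\log_2S\rceil+1\}$. Take $\ell_h=2^{h-h_1-2}$ for $h\le h_1$, and $\ell_h=1/(2(\tau-h_1))$ for $h>h_1$. Iterating $u_h\ge\sqrt{\ell_hu_{h-1}}/8$ gives

$$u_{h_1}\ge w^{-2^{1-h_1}}\prod_{k\ge0}2^{-(k+8)2^{-k-1}}=2^{-9}w^{-2^{1-h_1}}.$$

If $\tau=h_1$, then $wG_\tau=w^2u_\tau=\Omega(\Phi)$, because $w\ge S/3$ and $\tau-\log_2\log_2S\le2$.

If $\tau>h_1$, then $u_{h_1}\ge2^{-10}$. With $\alpha=\sqrt{\ell_\tau}/8\le1/8$, every $h>h_1$ satisfies

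$$\sqrt{u_h}-\sqrt{u_{h-1}}=\frac{\alpha}{1+\sqrt{1+\alpha/\sqrt{u_{h-1}}}}\ge\frac\alpha4.$$

So $u_\tau\ge(\tau-h_1)/2048$. Since $\tau-h_1\ge\frac13\max\{1,\tau-\log_2\log_2S\}$, again $wG_\tau=\Omega(\Phi)$. This completes Theorem 1. ∎

**Selecting at random** Advance all clocks together from $\sqrt N$ to $N^{3/4}$. Each addition then goes to a uniformly random state, so the schedule is oblivious.

At time $t$, the current ladder of layer $h$ is determined by the arrivals in lower layers. State $s$ therefore has no rung at least $i(t)$ on it with probability $e^{-\mu}\ge1/e$. In that case any such arrival is useful, and they come at rate $\mu/t\ge1/(2t)$. Different layers use different actions. Summing over states and layers and integrating over $t$ gives at least $\tau SL/(8e)-o(1)$ useful additions. This completes Theorem 2(a). Since $U_{\rm auto}\ge U_{\rm obl}$, it also completes (b). ∎

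**Automated selection with two steps** Let $\tau=2$. By part (a) we may assume $\ln w\ge2$. Choose $\lambda=2^k$ with $\frac14\ln w<\lambda\le\frac12\ln w$. Use the same triggers, but change the test in Explore(2) so that it looks only at the past.

A worker with clock $t$ is *eligible* if it has no rung at least $i(t)-k$ on the current layer-2 ladder. This has probability

$$e^{-\lambda\mu}\ge w^{-1/2}\ge\lambda/(8w).$$

Accept an eligible worker with the probability that makes the overall success chance $\lambda/(8w)$. On success, multiply its clock by $1+1/\lambda$. The schedule is automated, because the arrival times are independent of the actions and a trigger window is examined only after it has been crossed.

Given the layer-1 arrivals, each test examines a state and ladder not examined before, so the tests are independent. A call raises the logarithm of a worker's clock by at most $1/(8w)$ on average, and overflow again has probability $o(1)$.

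After a success, the window contains a rung at least $i(t)-k$ with probability $1-e^{-\mu}>1/3$, and then (7) applies. The expected number of useful additions is therefore at least

$$\frac J8\cdot\frac\lambda8\cdot\frac13-o(J)=\Omega(SL\ln S).$$

This completes Theorem 2(c). ∎

**Discounted environments** The same arguments settle the case of an infinite horizon with discount $\gamma\in(0,1)$. Here an addition is useful if it raises the optimal discounted value of some state.

**Theorem 3. (Discounting)** *For every $\gamma\in(0,1)$, we have $U_{\rm obl}\le SL$ and $U_{\rm fore}=\Theta(S^2L)$.*

**Proof.** Each state now has one champion, so $U_{\rm obl}\le SL$ by symmetry. Deleting non-champions leaves the Bellman equation satisfied, so it changes no value or champion. Thus Lemma 2 holds with $|H|=1$, and $K$ records give a valid chain with $K$ steps and at least $K$ moves. By (2) with $\zeta=e$, such a chain exists with probability at most $\exp(-K+2S\sqrt{eKL})$. For $K=\lceil44S^2L\rceil$ this is at most $e^{-K/2}\le1/N$.

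For the lower bound, let state $h$ play the role of layer $h$. At state $h\ge2$, action $y$ moves to state $h-1$ with probability $y$. At state 1 this outcome ends the episode with no reward. The other outcomes are as before.

Put $z_0=0$ and $z_h=\gamma V(h)$. Build the ladders as before, with $\eta_h$ below $1-\gamma$ and below half of every gap in $Z_{h-1}$, and with

$$Z_h=\{\gamma(\psi(z)-\eta_h^2k/(2I)):\ z\in Z_{h-1},\ k=0,\dots,I\}.$$

The expert at state $h$ draws only from the ladders of layer $h$, and $M$ is their number. Then (6)–(8) and Lemma 4 hold by the same proofs.

Let state 1 be the only trigger, and state $h$ the only worker in Explore($h$), so $w=1$. No clock is shared between layers, so we may take every $\ell_h=1$. Then $G_h=G_{h-1}+\sqrt{G_{h-1}}/8$, and $\sqrt{G_h}$ grows by at least $1/32$ per layer. Hence $G_S\ge(S/32)^2$ and $U_{\rm fore}\ge JG_S/8-o(J)=\Omega(S^2L)$. ∎

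## 6 Conclusion

We have determined, up to constants, how many added actions can be useful when the states are chosen with knowledge of what the expert will produce. The number is logarithmic in the budget for every schedule. Its dependence on $S$ climbs from linear to quadratic within about $\log_2\log_2S$ steps of horizon. The bound $\tau S\ln N$ suggested by ELI's estimate survives all automated selection, up to a constant, when episodes are long. It can fail by a factor $\ln S$ when they have two steps, and by a factor $S$ under foresight.

These results count improvements and do not measure their size, which is tiny in our constructions. Two questions remain. What is the automated rate for $3\le\tau<S\ln S$, where we have only the lower bound $\Omega(SL(\tau+\ln S))$ and Theorem 2(b)? And how much of the gain survives if only a few upcoming actions at each state are known?

## References

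Ben-Eliezer, O.; Onak, K.; and Silwal, S. 2025. Robust streaming against low-memory adversaries. *arXiv:2511.01769*.

Bousquet, O.; Hanneke, S.; Moran, S.; and Zhivotovskiy, N. 2020. Proper learning, Helly number, and an optimal SVM bound. In *COLT*.

Chandak, Y.; Theocharous, G.; Nota, C.; and Thomas, P. S. 2020. Lifelong learning with a changing action set. In *AAAI*.

Clarkson, K. L., and Shor, P. W. 1989. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4:387–421.

Hammersley, J. M. 1972. A few seedlings of research. In *Sixth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 345–394.

Kingman, J. F. C. 1973. Subadditive ergodic theory. *The Annals of Probability* 1(6).

Knudsen, M. B. T., and Thorup, M. 2017. The entropy of backwards analysis. *arXiv:1704.04509*.

Mandel, T.; Liu, Y.-E.; Brunskill, E.; and Popović, Z. 2017. Where to add actions in human-in-the-loop reinforcement learning. In *AAAI*.

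Rényi, A. 1962. Théorie des éléments saillants d'une suite d'observations. *Annales scientifiques de l'Université de Clermont* 8:7–13.

Schildbach, G.; Fagiano, L.; and Morari, M. 2013. Randomized solutions to convex programs with multiple chance constraints. *SIAM Journal on Optimization* 23(4). arXiv:1205.2190.

Seidel, R. 1993. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 37–67. Springer.
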